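\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mean}{\mathfrak{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Direct $\tO(\eps^{-3/2})$ Algorithm for the Max-Cut Semidefinite Program,
and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing $\ip{C}{X}$ over positive semidefinite matrices with unit diagonal is the
Goemans--Williamson relaxation of maximum cut. It is also optimal transport among $n$
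Gaussian marginals with a quadratic objective. We determine its matrix-vector complexity up
to logarithmic factors. For every $C\succeq0$, we find $(1\pm\eps)$-approximate primal and
dual solutions using $\tO(\eps^{-3/2})$ products with $C$, and we prove that every randomized
algorithm needs $\Omega(\eps^{-3/2})$ products to find the primal solution. For a matrix with
$m$ nonzero entries the running time is $\tO(m/\eps^{1.5})$, improving on the
$\tO(m/\eps^{3.5})$ bound of Lee and Padmanabhan. The algorithm averages $\tO(1/\eps)$ random
rank-one matrices, and takes a Sinkhorn-type scaling step on the constraints that a sample
overloads. It applies to a general class of problems over density matrices, and gives
width-independent running times of $\tO(m/\eps^{1.5})$ for maximum-likelihood state tomography
and $\tO(m/\eps^{2.5})$ for packing and covering semidefinite programs.
\end{abstract}

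\section{Introduction}

Jambulapati, Sidford and Tian \cite{JST19} showed that a linear objective over nonnegative
matrices with prescribed marginals can be optimized in $\tO(1/\eps)$ first-order iterations,
each taking time linear in the input. We ask what is possible when the matrix is instead
positive semidefinite and its diagonal is prescribed. For symmetric $C\in\R^{n\times n}$, the
problem and its dual are
\begin{equation}\label{eq:sdp}
\opt=\max\{\ip{C}{X}: X\succeq0,\ X_{ii}=1\text{ for all }i\}
=\min\{\mathbf 1^\top y:\diag(y)\succeq C\}.
\end{equation}
This is itself a transport problem. The feasible $X$ are exactly the covariance matrices of
couplings of $n$ standard Gaussians, so $\opt$ is the largest value of $\E[x^\top Cx]$ over
such couplings. When $4C$ is a graph Laplacian, \eqref{eq:sdp} is the relaxation of maximum
cut from \cite{GW95}. When $C$ is supported on a bipartite graph, it is the program in
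Grothendieck's inequality.

The area-convexity method behind \cite{JST19} extends to the semidefinite cone with the same
$\tO(1/\eps)$ iteration count \cite{JT23}, but the iterations are no longer cheap. The
marginals of a transport plan can be read off exactly. The diagonal of a matrix exponential
must be estimated by sampling, and relative error $\eps$ takes about $\eps^{-2}$ samples of
$\eps^{-1/2}$ matrix-vector products each. Our goal is to find the total number of products
that \eqref{eq:sdp} requires.

\subsection{Our Contributions}

We show that the answer for $C\succeq0$ and relative error $\eps$ is
$\tilde\Theta(\eps^{-3/2})$.\footnote{Throughout, $\tO$ and $\tilde\Theta$ hide factors
polylogarithmic in the dimensions and $1/\eps$. We use exact real arithmetic with unit-cost
elementary functions and Gaussian samples, and assume that the input size $m$ is at least each
dimension.} Theorem~\ref{thm:upper} gives an algorithm that needs nothing but products with
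$C$, and returns a solution of rank $\tO(1/\eps)$ together with a dual certificate.
Theorem~\ref{thm:lower} gives the matching lower bound. It holds for all adaptive randomized
algorithms and places no restriction on the rank or form of the output.

The upper bound is a special case of Theorem~\ref{thm:main}, which maximizes a power mean of
$\ip{A_1}{Z},\dots,\ip{A_n}{Z}$ over density matrices $Z$, for arbitrary $A_i\succeq0$. Its
complexity does not depend on the norms of the $A_i$. Exponent $1/2$ gives \eqref{eq:sdp},
exponent $0$ gives maximum-likelihood quantum state tomography, and large negative exponents
give packing and covering semidefinite programs (SDPs).

Two ideas drive the algorithm. The first concerns rounding. In discrete transport, repairing a
marginal error $\delta$ can cost $\Omega(\delta)$, which is why \cite{JST19} use an $\ell_1$
penalty. In \eqref{eq:sdp}, repairing a near-optimal solution by rescaling costs only about
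$\delta^2$. So accuracy $\sqrt\eps$ should suffice, and one can hope to draw $1/\eps$ samples
over the \emph{whole run}. The obstacle is that a single sample may concentrate on a few
constraints, which makes the usual curvature bounds polynomial in the dimension. The second
idea removes this obstacle. Whenever a sample overloads a constraint, we shrink that
constraint's multiplier, as a one-sided Sinkhorn step would. In expectation, the dual progress
from this step pays for the excess curvature.

The lower bound comes from a random symmetric matrix. We show that the part of it revealed by
$q$ queries is close to $K+K^\top$ for a nilpotent contraction $K$. Such a $K$ nearly fixes
only $O(q\sqrt\eps)$ orthogonal directions, while a good solution with constant diagonal needs
$\Omega(1/\eps)$ of them.

The lower bound is a query bound for general $C\succeq0$. It does not rule out faster
algorithms that exploit graph structure or only estimate $\opt$. The products in our algorithm
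are sequential, and we leave the optimal parallel depth open. We do not improve the bounds for
discrete two-marginal transport.

\subsection{Previous Work}

{\bf Diagonally constrained SDPs.} Klein and Lu \cite{KL96} solved the maximum cut relaxation
by multiplicative weights, and Arora and Kale \cite{AK07} reached nearly linear time on regular
graphs using matrix exponentials. The best nearly linear bound we know of is due to Lee and
Padmanabhan \cite{LP20}, who obtain additive error $\eps\sum_{ij}|C_{ij}|$ in time
$\tO(m/\eps^{3.5})$. Lindsey \cite{Lin23} proposed a noncommutative Sinkhorn iteration for the
entropic regularization of \eqref{eq:sdp}; our scaling step is a thresholded relative of it.
That rank $O(1/\eps)$ suffices for an approximate solution is known, and in fact every local
optimum of that rank is one \cite{MMMO17}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
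\hline
{\bf Year}&{\bf Author}&{\bf Complexity}&{\bf Approach}\\ \hline\hline
1996&\cite{KL96}&$\tO(mn/\eps^3)$&Multiplicative weights\\ \hline
2007&\cite{AK07}&$\tO(m/\eps^{O(1)})$, regular graphs&Matrix multiplicative weights\\ \hline
2020&\cite{LP20}&$\tO(m/\eps^{3.5})$&Variance-reduced mirror descent\\ \hline
2022&\cite{Zha22}&$\tO(n^3/\eps)$&Multiplicative gradient\\ \hline
2027&This work&$\tO(m/\eps^{1.5})$&Rank-one averaging and scaling\\ \hline
\end{tabular}
\caption{First-order algorithms for the maximum cut relaxation.}
\end{table}

The square-root reformulation in Section~\ref{sec:formulation} is due to Nesterov
\cite{Nes11}. Zhao \cite{Zha22} solves it, and the tomography problem, in $\tO(1/\eps)$
iterations with dense matrix logarithms and exponentials. Pham, Griggs and Saunderson
\cite{PGS23} apply the Frank--Wolfe method to it. Frank--Wolfe over density matrices takes
$O(1/\eps)$ rank-one steps when the curvature is bounded \cite{Haz08}. Our contribution is to
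achieve this count, up to logarithms, without such a bound.

{\bf Positive SDPs and sketching.} The width-independent solvers of \cite{ALO16,PTZ16} take
$\tO(\eps^{-3})$ iterations, and the Schatten-norm method of \cite{JLT20} takes
$\tO(\eps^{-2})$. Their nearly linear implementations use $\tO(\eps^{-2})$ sketch vectors per
iteration. A single vector per iteration suffices for matrix multiplicative weights
\cite{CDST19}, at a cost polynomial in the width. Paying for large gradient coordinates with a
separate descent step is an idea of Allen-Zhu and Orecchia \cite{AO15}, and Lieb--Thirring
inequalities were brought to positive SDPs in \cite{ALO16}. Querying gradients at a running
average follows \cite{NS15,Cut19}.

{\bf Query lower bounds.} The deterministic matrix-vector complexity of packing and covering
linear programs was recently shown to be $\tilde\Theta(1/\eps)$ \cite{DK26}. Conditioning a
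rotationally invariant matrix on past queries is standard in lower bounds for eigenvalue
problems \cite{SER18,BHSW20}. The value of \eqref{eq:sdp} on our hard instance was determined
in \cite{MS16}. Our estimate for nilpotent matrices is a many-eigenvalue counterpart of the
numerical radius bound of Haagerup and de la Harpe \cite{HH92}.

\section{Overview}

Our two results on \eqref{eq:sdp} are the following.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $C\succeq0$ be nonzero and $0<\eps\le1/2$. There is an algorithm that uses
$O(\eps^{-3/2}\log^4(n/\eps))$ products with $C$, and $O(n)$ further operations per product,
with the following guarantee. With probability at least $2/3$, it returns $V$ with unit rows
and $O(\eps^{-1}\log^3(n/\eps))$ columns, and $y\in\R^n$, such that
\[
\diag(y)\succeq C,\qquad \mathbf 1^\top y\le(1+\eps)\ip{C}{VV^\top}.
\]
With $O(\log n)$ repetitions, the failure probability is $O(n^{-2})$.
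\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c$ such that the following holds for $\eps\le1/c$ and $n\ge\eps^{-c}$.
Suppose a randomized algorithm makes at most $q$ adaptive queries $x\mapsto Cx$, and for every
$n\times n$ matrix $C\succeq0$ returns, with probability at least $2/3$, a feasible $X$ with
$\ip{C}{X}\ge(1-\eps)\opt$. Then $q=\Omega(\eps^{-3/2})$.
\end{theorem}

Section~\ref{sec:formulation} embeds \eqref{eq:sdp} in a more general problem, which we solve
in Section~\ref{sec:main}. Section~\ref{sec:rounding} deduces Theorem~\ref{thm:upper} and the
other applications, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Power mean formulation}\label{sec:formulation}

Let $A_1,\dots,A_n\succeq0$ be nonzero $d\times d$ matrices, let $\pi$ be a positive
probability vector, and let $\alpha\ge1/2$ and $r=1-\alpha$. Define
\[
\mean(a)=\Big(\sum_i\pi_ia_i^r\Big)^{1/r},\qquad
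\cA Z=(\ip{A_i}{Z})_{i\le n},\qquad M(w)=\sum_i\pi_iw_iA_i,
\]
where $\mean(a)=\prod_ia_i^{\pi_i}$ if $r=0$. We study the problem
\begin{equation}\label{eq:mean}
\mu=\max\{\mean(\cA Z):Z\succeq0,\ \tr Z=1\}.
\end{equation}
For $w>0$ let $\bar\mu(w)=\sup\{\mean(a):a>0,\ \sum_i\pi_iw_ia_i\le1\}$. If $M(w)\preceq I$,
then every feasible $Z$ has $\sum_i\pi_iw_i\ip{A_i}{Z}\le1$, so $\mu\le\bar\mu(w)$. Such a $w$
is our dual certificate.

\begin{lemma}[Rounding]\label{lem:round}
Let $C\succ0$, let $b_i$ be the $i$th column of $B=C^{1/2}$, and take $A_i=b_ib_i^\top$,
$\pi_i=1/n$ and $\alpha=1/2$.
\begin{enumerate}
\item Suppose $Z=RR^\top$ has trace $1$ and $\cA Z>0$. Let $V$ be $BR$ with each row scaled
to unit length. Then $\ip{C}{VV^\top}\ge n^2\mean(\cA Z)$.
\item If $M(w)\preceq I$, then $y_i=n/w_i$ satisfies $\diag(y)\succeq C$ and
$\mathbf 1^\top y=n^2\bar\mu(w)$.
\end{enumerate}
\end{lemma}
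\begin{proof}
Row $i$ of $BR$ has length $\ip{A_i}{Z}^{1/2}$. Hence
$n\,\mean(\cA Z)^{1/2}=\ip{V}{BR}\le\|BV\|_F\|R\|_F=\ip{C}{VV^\top}^{1/2}$.
For the second part, $M(w)=B\diag(y)^{-1}B\preceq I$ is equivalent to $C\preceq\diag(y)$, and
Cauchy--Schwarz gives $\bar\mu(w)=\sum_i\pi_i/w_i$.
\end{proof}

For $N\ge n+d$, call $Z_0\succeq0$ an \emph{$N$-start} if $\tr Z_0\le N$ and
$\ip{A_i}{Z_0}\ge\tr A_i$ for all $i$. The identity is always an $(n+d)$-start.

\begin{theorem}[Power mean maximization]\label{thm:main}
Let $0<\eps\le\min(1/2,1/\alpha)$, and let an $N$-start $Z_0$ be given. There is an algorithm
that runs for $T=O(\alpha\eps^{-1}\log^3(N/\eps))$ iterations, each using
$O(\eps^{-1/2}\log(N/\eps))$ products with a matrix $M(w)$ and one evaluation of $\cA$ on a
rank-one matrix. It returns $\hat w>0$ and a trace-one nonnegative combination $\hat Z$ of
$Z_0$ and $T$ matrices of the form $\zeta\zeta^\top$. With probability at least $1-N^{-3}$ we
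have $M(\hat w)\preceq I$, and with probability at least $9/10$ we also have
$\bar\mu(\hat w)\le(1+\eps)\mean(\cA\hat Z)$.
\end{theorem}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius
norm, and $\ip{A}{B}=\tr(A^\top B)$. Powers of vectors and inequalities between vectors are
entrywise. Constants in $O(\cdot)$ are absolute. We use three standard facts.

\begin{fact}[Lieb--Thirring \cite{LT76}]\label{fact:lt}
For $\Theta,P\succeq0$ and $p\ge1$, $\tr(\Theta^{1/2}P\Theta^{1/2})^p\le\tr(\Theta^pP^p)$.
\end{fact}

\begin{fact}[Theorem 3.3 in \cite{SV14}]\label{fact:poly}
For positive integers $k,j$, there is an explicit polynomial of degree at most $j$ that is
within $2e^{-j^2/2k}$ of $x^k$ on $[-1,1]$.
\end{fact}

\begin{fact}\label{fact:gauss}
Let $\zeta$ be a centered Gaussian vector, $A\succeq0$ and $Y=\zeta^\top A\zeta$, with
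$\E Y>0$. Then $\E Y^2\le3(\E Y)^2$, $\Pr[Y\ge\frac12\E Y]\ge\frac1{12}$, and
$\Pr[Y\ge t\,\E Y]\le\sqrt2e^{-t/4}$.
\end{fact}

For the last fact, $Y/\E Y$ is a convex combination of $\chi_1^2$ variables. So its second
moment is at most $3$ and $\E e^{Y/(4\E Y)}\le\sqrt2$. The two probability bounds are then the
Paley--Zygmund and Markov inequalities.

\section{Main Algorithm}\label{sec:main}

Section~\ref{sec:framework} gives the iteration and its potential function, and
Section~\ref{sec:sampling} implements the sampling step. The proofs of
Lemmas~\ref{lem:gap}--\ref{lem:step} are in Appendix~\ref{app:main}.

It suffices to prove Theorem~\ref{thm:main} with error $O(\eps)$ when $\alpha\eps$ is at most
a small constant. Set
\[
\Lambda=c_0\log(N/\eps),\qquad p\in\big[\tfrac\Lambda\eps,\tfrac\Lambda\eps+2\big],\qquad
\tau=\frac{2}{\alpha p\Lambda},\qquad T=\lceil\Lambda/\tau\rceil,\qquad\delta=e^{-\Lambda/8}.
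\]
Here $p$ is an integer whose parity we are free to choose. As $p$, $1/\tau$ and $T$ are
polynomial in $\Lambda/\eps$, a large enough constant $c_0$ ensures
\begin{equation}\label{eq:params}
\Lambda\ge288,\qquad\delta\le\frac{\eps\tau}{N^5pT}.
\end{equation}
Multiply all $A_i$ by a common scalar so that $\mean(\cA Z_0)=1$. Every feasible $Z$ has
$\ip{A_i}{Z}\le\tr A_i\le\ip{A_i}{Z_0}$, and $Z_0/\tr Z_0$ is feasible. Therefore
$1/N\le\mu\le1$.

\subsection{Averaging and Scaling Framework}\label{sec:framework}

The algorithm uses a routine $\texttt{Sample}(w)$ that returns a fresh vector
$\zeta\sim\cN(0,\Sigma)$, where
\begin{equation}\label{eq:sample}
\|\Sigma-M(w)^{p-1}\|\le\delta\qquad\text{whenever }\|M(w)\|\le1+\eps.
\end{equation}

\begin{algorithm}[H]
\caption{$(\hat Z,\hat w)=\texttt{Average-and-Scale}(Z_0)$}\label{alg:main}
\begin{algorithmic}
\STATE $Z\gets Z_0$, \ $a\gets\cA Z_0$, \ $v\gets a^{-\alpha}$.
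\FOR{$t=1,\dots,T$}
\STATE $w\gets(1-\tau)v+\tau a^{-\alpha}$.
\STATE $\zeta\gets\texttt{Sample}(w)$, \ $\hat g\gets\cA(\zeta\zeta^\top)$.
\STATE $Z\gets(1-\tau)Z+\tau\zeta\zeta^\top$, \ $a\gets(1-\tau)a+\tau\hat g$.
\STATE $J\gets\{i:\hat g_i\ge\Lambda w_i^{-1/\alpha}\}$.
\STATE $v_i\gets2^{-1/p}w_i$ for $i\in J$, and $v_i\gets w_i$ for $i\notin J$.
\ENDFOR
\STATE {\bf return} $\hat Z=Z/\tr Z$ and $\hat w=v/(1+\eps)$.
\end{algorithmic}
\end{algorithm}

The matrix $Z$ is kept implicitly as a list of samples, and $a=\cA Z$ at all times. We call
the constraints in $J$ \emph{overloaded}.

To measure progress we make the objective separable. Let $u(x)=(x^r-1)/r$, with $u=\log$ if
$r=0$, so that $u'(x)=x^{-\alpha}$. Define
\[
U(a)=\sum_i\pi_iu(a_i)=u(\mean(a)),\qquad S(a)=\sum_i\pi_ia_i^r,\qquad
\psi(s)=\sup_{x>0}\,(u(x)-sx).
\]
The supremum is attained at $x=s^{-1/\alpha}$. Thus $\psi$ is convex and decreasing, and
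\begin{equation}\label{eq:psi}
\psi(x^{-\alpha})=u(x)-x^r,\qquad\psi'(s)=-s^{-1/\alpha},\qquad
1+r\psi(s)=\alpha s^{-r/\alpha}.
\end{equation}
The value of the problem with a price $\lambda>0$ on the trace is
\[
\Phi(\lambda)=\sup_{Z\succeq0}\,(U(\cA Z)-\lambda\tr Z)=\psi(\lambda/\mu).
\]
Put $\kappa=\mu^{r/\alpha}$, which lies in $[1/N,N]$ because $|r|\le\alpha$. Then
\begin{equation}\label{eq:slope}
\Phi'(\lambda)=-\kappa\lambda^{-1/\alpha},\qquad\text{so}\quad
\kappa/4\le|\Phi'(\lambda)|\le4\kappa\quad\text{for }\lambda\in[1/2,2].
\end{equation}
So additive error $\eps\kappa$ will correspond to relative error $O(\eps)$ in \eqref{eq:mean}.
Our smoothed dual objective and our potential are
\[
F(w)=\sum_i\pi_i\psi(w_i)+\frac1p\tr M(w)^p,\qquad
\Psi=F(v)-U(a)+(1-2\eps)\tr Z+9\eps\kappa.
\]

\begin{lemma}[The potential is a duality gap]\label{lem:gap}
At all times,
\[
0\le F(v)-\Phi(1)+\eps\kappa\le\Psi\qquad\text{and}\qquad S(a)\le8\alpha\Psi+8\kappa.
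\]
If $\Psi<1/\delta$, then $\|M(v)\|\le1+\eps/2$.
\end{lemma}

The next two lemmas describe the scaling step. The first shows that it cannot push the query
point $w$ far below the gradient $a^{-\alpha}$. This is because a sample that triggers the
step also increases $a_i$. The second bounds the progress that the step makes. Neither uses
the distribution of $\zeta$.

\begin{lemma}[Tracking]\label{lem:track}
Whenever $\texttt{\textup{Sample}}(w)$ is called, $a^{-\alpha}\le(1+\alpha)w$. Consequently
$w^{-1/\alpha}\le3a$ and $w\le(1+\eps/4)v$.
\end{lemma}

\begin{lemma}[Progress from scaling]\label{lem:scale}
Let $g=\cA(M(w)^{p-1})$, and let $v'$ be obtained from $w$ by multiplying the coordinates in a
set $J$ by $2^{-1/p}$. Then
\[
F(v')\le F(w)-\frac1p\sum_{i\in J}\pi_iw_i\Big(\frac{g_i}{2}-w_i^{-1/\alpha}\Big).
\]
\end{lemma}

The averaging steps multiply $\Psi$ by $1-\tau$, up to the error of linearizing $u$. Where
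$g_i=O(\Lambda a_i)$, this error is of second order in $\tau$. Elsewhere its expectation is at
most about $\tau a_i^{-\alpha}g_i$. By Lemma~\ref{lem:track}, that is a small fraction of
$w_ig_i/p$, the order of the gain in Lemma~\ref{lem:scale}. This leads to our main estimate.

\begin{lemma}[One iteration]\label{lem:step}
Suppose an iteration starts with potential $\Psi<1/\delta$ and ends with potential $\Psi'$.
Conditioned on the earlier iterations,
$\E\Psi'\le(1-\tau/2)\Psi+O(\tau\eps\kappa)$.
\end{lemma}

\subsection{Sampling}\label{sec:sampling}

Let $k=\lfloor(p-1)/2\rfloor$, so that $(1+\eps)^k\le e^\Lambda$. By Fact~\ref{fact:poly},
there is a polynomial $P$ of degree $O(\sqrt{p\Lambda})=O(\Lambda/\sqrt\eps)$ that is within
$e^{-3\Lambda}$ of $x^k$ on $[0,1+\eps]$. On this interval,
\begin{equation}\label{eq:poly}
|P(x)^2-x^{2k}|\le3e^{-2\Lambda}\le\delta/2.
\end{equation}
Take $p$ odd and $\xi\sim\cN(0,I)$. Then $\zeta=P(M(w))\xi$ satisfies \eqref{eq:sample}.

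\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg:main}, which has the stated cost. Let $\Psi_t$ be the potential
after $t$ iterations. Initially $\tr M(v)\le S(a)=1$, and
$\sum_i\pi_i\psi(v_i)=U(a)-1$ by \eqref{eq:psi}. Hence $\Psi_0\le2N$.

Let $\tilde\Psi_t$ equal $\Psi_t$ if $\Psi_s<1/\delta$ for all $s<t$, and $0$ otherwise. By
Lemmas~\ref{lem:gap} and~\ref{lem:step}, $\tilde\Psi_t\ge0$ and
\[
\E\tilde\Psi_t\le2N(1-\tau/2)^t+O(\eps\kappa).
\]
By Markov's inequality and \eqref{eq:params}, the probability that some $\Psi_t$ with $t\le T$
reaches $1/\delta$ is $O(TN\delta)\le N^{-3}$. Otherwise $M(\hat w)\preceq I$ by
Lemma~\ref{lem:gap}. Also $\E\tilde\Psi_T=O(\eps\kappa)$. So with probability at least $9/10$,
both $M(\hat w)\preceq I$ and $\Psi_T=O(\eps\kappa)$. In that case Lemma~\ref{lem:gap} gives
\[
F(v)\le\Phi(1)+O(\eps\kappa),\qquad U(a)-(1-2\eps)\tr Z\ge\Phi(1)-O(\eps\kappa).
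\]
We convert these to relative errors. Write $\hat\mu=\mean(\cA\hat Z)$. Since $\mean$ is
homogeneous,
\begin{align*}
U(a)-(1-2\eps)\tr Z&=u(\hat\mu\tr Z)-(1-2\eps)\tr Z\le\Phi\big((1-2\eps)\mu/\hat\mu\big),\\
F(v)\ge\sum_i\pi_i\psi(v_i)&=\sup_{x>0}\Big(u(\mean(x))-\sum_i\pi_iv_ix_i\Big)
=\Phi\big(\mu/\bar\mu(v)\big).
\end{align*}
As $\Phi$ is decreasing, \eqref{eq:slope} gives $\hat\mu\ge(1-O(\eps))\mu$ and
$\bar\mu(\hat w)=(1+\eps)\bar\mu(v)\le(1+O(\eps))\mu$.
\end{proof}

\section{Rounding and Applications}\label{sec:rounding}

To apply Lemma~\ref{lem:round}, we must run Algorithm~\ref{alg:main} without access to
$B=C^{1/2}$. We do so by representing every sample as $\zeta=Bs$ for a known vector $s$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Averaging $\xi^\top C\xi$ over $O(\log n)$ standard Gaussian vectors gives
$t\in[\frac12\tr C,2\tr C]$ with probability at least $1-n^{-10}$. Replace $C$ by $C+\sigma I$,
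where $\sigma=\eps t/n$. This shifts every primal value by $\eps t\le2\eps\opt$, and shifts
the dual feasible set by $\sigma\mathbf 1$. So it affects the final error by only a constant
factor. Now $C\succeq\sigma I$ and $\tr C/\sigma=O(n/\eps)$. Take the instance of
Lemma~\ref{lem:round}.

\emph{Start.} Draw $L=O(\log n)$ standard Gaussian vectors $\xi_j$, and let
$Z_0=\frac{2}{\sigma L}\sum_j(B\xi_j)(B\xi_j)^\top$. With probability at least $1-n^{-10}$,
we have $\tr Z_0\le4\tr C/\sigma$ and, for all $i$,
\[
\ip{A_i}{Z_0}=\frac2{\sigma L}\sum_j(C\xi_j)_i^2\ge\frac{(C^2)_{ii}}\sigma\ge C_{ii}=\tr A_i.
\]
So $Z_0$ is an $O(n/\eps)$-start. The normalization in Section~\ref{sec:main} amounts to
multiplying $C$ by a known scalar.

\emph{Samples.} Let $D=\diag(w)/n$, so that $M=M(w)=BDB$. Take $p$ even, draw
$\xi\sim\cN(0,I)$, and compute
\[
s=D^{1/2}P(D^{1/2}CD^{1/2})\,\xi.
\]
Then $\zeta=Bs=P(M)BD^{1/2}\xi$ has covariance $P(M)^2M$. This satisfies \eqref{eq:sample} by
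\eqref{eq:poly}, since $2k+1=p-1$. The algorithm only needs $\hat g_i=(Cs)_i^2$.

\emph{Rounding.} We have $\hat Z=RR^\top$, where the $L+T$ columns of $R$ are multiples of the
vectors $B\xi_j$ and $Bs$. The columns of $BR$ are the same multiples of the known vectors
$C\xi_j$ and $Cs$. So we can form $V$ and $y$ as in Lemma~\ref{lem:round}, and
Theorem~\ref{thm:main} gives the guarantee.

Finally, each run returns a feasible $y$ except with probability $O(n^{-3})$. So we can repeat
$O(\log n)$ times and keep the best $V$ and the best $y$.
\end{proof}

\begin{corollary}
Let $C$ be symmetric with $m$ nonzero entries. In time $\tO(m/\eps^{1.5})$, with high
probability, we can find a feasible $X=VV^\top$ for \eqref{eq:sdp} such that
\begin{enumerate}
\item $\ip{C}{X}\ge\opt-\eps\sum_{ij}|C_{ij}|$, for any $C$;
\item $\ip{C}{X}\ge(1-\eps)\opt$, if $C\succeq0$ or if
$C=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ for some matrix $W$.
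\end{enumerate}
\end{corollary}
\begin{proof}
Let $D$ be the diagonal matrix of absolute row sums of $C$. Then $0\preceq C+D\preceq2D$, and
applying Theorem~\ref{thm:upper} to $C+D$ proves the first part.

In the second part only the bipartite case remains. There $\tr D\le n^2\opt$. Also, any
diagonal $D\succeq C$ satisfies $D\succeq-C$, by flipping signs on one side. Apply
Theorem~\ref{thm:upper} to $C+D$ with accuracy $1/2$. The matrix $D'=\diag(y)-D$ satisfies
$D'\succeq C$ and $\tr D'\le\frac32\opt+\frac12\tr D$. After $O(\log n)$ such rounds
$\tr D\le4\opt$, and one more call with accuracy $\eps/5$ finishes the proof.
\end{proof}

\begin{corollary}
Let nonzero $A_1,\dots,A_n\succeq0$ be given as sparse matrices or by sparse factors, with
total size $m$. Each of the following can be done with probability at least $9/10$.
\begin{enumerate}
\item \textup{(Tomography)} In time $\tO(m/\eps^{1.5})$, maximize
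$\sum_i\pi_i\log\ip{A_i}{Z}$ over density matrices to additive error $\eps$.
\item \textup{(Packing and covering)} In time $\tO(m/\eps^{2.5})$, find $x\ge0$ and
$Y\succeq0$ with $\sum_ix_iA_i\preceq I$, $\ip{A_i}{Y}\ge1$ for all $i$, and
$\tr Y\le(1+\eps)\mathbf 1^\top x$.
\end{enumerate}
The matrices are returned as a multiple of $I$ plus a sum of rank-one terms.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} with $Z_0=I$. The first part is the case $\alpha=1$. For the
second, take uniform $\pi$, $\alpha=2+\eps^{-1}\log n$ and accuracy $\min(\eps,1/\alpha)$. Then
$\min_ia_i\ge e^{-\eps}\mean(a)$ for all $a>0$. Put $Y=\hat Z/\min_i\ip{A_i}{\hat Z}$ and
$x_i=\pi_i\hat w_i$. Testing the definition of $\bar\mu$ on a constant vector gives
$\mathbf 1^\top x\ge1/\bar\mu(\hat w)$. Hence
$\tr Y\le e^\eps/\mean(\cA\hat Z)\le(1+O(\eps))\mathbf 1^\top x$, and we rescale $\eps$.
\end{proof}

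\section{Lower Bound}\label{sec:lower}

Let $G$ be symmetric with independent centered Gaussian entries on and above the diagonal, of
variance $2/n$ on the diagonal and $1/n$ elsewhere. The hard instance is $C=G+3I$. Products
with $C$ and with $G$ are equivalent. We may assume that $q\le\eps^{-2}$, that the algorithm
always makes exactly $q$ queries, that these are orthonormal, and that its output $X$ is
always feasible. Let $Q\in\R^{n\times q}$ have the queries as its columns, in order.

In the lemmas below, $\eps$ is small and $n\ge\eps^{-c}$ for a large constant $c$. Their
proofs are in Appendix~\ref{app:lower}.

\begin{lemma}[Value]\label{lem:value}
With probability at least $0.99$, $\|G\|\le2+\eps$ and some feasible $X^*$ has
$\ip{G}{X^*}\ge(2-O(\eps))n$.
\end{lemma}

\begin{lemma}[What the queries reveal]\label{lem:reveal}
There are random matrices $H,\Gamma\in\R^{n\times q}$ such that $K=HQ^\top$ is nilpotent,
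$\Gamma$ has independent $\cN(0,1/n)$ entries, and with probability at least $0.99$,
\[
\|H-\Gamma\|\le\eps,\qquad\|H\|\le1+\eps,\qquad\ip{G}{X}\le2\ip{K}{X}+2\eps n.
\]
\end{lemma}

\begin{lemma}[Few directions are nearly fixed]\label{lem:nil}
Let $K_0$ be nilpotent, of rank at most $q$, with $\|K_0\|\le1-\sqrt\eps$. For $0<s<1$, the
matrix $I-K_0$ has at most $2qs^2/\sqrt\eps$ singular values that are at most $s$.
\end{lemma}

\begin{lemma}[Equal rows need many directions]\label{lem:rows}
Let $\gamma_1,\dots,\gamma_n\sim\cN(0,I_q)$ be independent. With probability at least $0.99$,
every $q\times q$ matrix $\Sigma\succeq0$ with $\tr\Sigma\le1$ satisfies
\[
\frac1n\sum_i\Big(\sqrt{\gamma_i^\top\Sigma\gamma_i}-1\Big)^2\ge\frac16\|\Sigma\|_F^2-\eps.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:rows} to the rows of $\sqrt n\,\Gamma$. With positive probability, the
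algorithm succeeds and the events of Lemmas~\ref{lem:value}, \ref{lem:reveal}
and~\ref{lem:rows} all hold. Fix such an outcome, and let $R=(X/n)^{1/2}$. Each row of $R$ has
length $n^{-1/2}$, and $\|R\|_F=1$. Success implies $\ip{G}{X}\ge(2-O(\eps))n$, and hence
$\ip{R}{KR}\ge1-O(\eps)$. Since $\|KR\|_F\le(1+\eps)\|Q^\top R\|_F\le1+\eps$, it follows that
\begin{equation}\label{eq:fixed}
\|KR-R\|_F^2=O(\eps),\qquad\|R-QQ^\top R\|_F^2=1-\|Q^\top R\|_F^2=O(\eps).
\end{equation}
We bound the Frobenius norm of $\Sigma=Q^\top RR^\top Q$ in two ways.

By \eqref{eq:fixed} and $\|H-\Gamma\|\le\eps$, we have $\|\Gamma Q^\top R-R\|_F^2=O(\eps)$.
Row $i$ of $\Gamma Q^\top R$ has length $(\gamma_i^\top\Sigma\gamma_i/n)^{1/2}$. Comparing row
lengths and using Lemma~\ref{lem:rows}, we get $\|\Sigma\|_F^2=O(\eps)$.

Next let $K_0=\frac{1-\sqrt\eps}{1+\eps}K$. By \eqref{eq:fixed},
$\|(I-K_0)R\|_F^2\le c_1\eps$ for a constant $c_1$. Let $\Pi$ project onto the span of the
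right singular vectors of $I-K_0$ with singular value at most $\sqrt{2c_1\eps}$. Then
$\|\Pi R\|_F^2\ge1/2$, and $\Pi$ has rank $k\le4c_1q\sqrt\eps$ by Lemma~\ref{lem:nil}. Using
the second bound in \eqref{eq:fixed},
\[
\tfrac14\le\|\Pi QQ^\top R\|_F^2=\ip{Q^\top\Pi Q}{\Sigma}\le\sqrt k\,\|\Sigma\|_F.
\]
Thus $k=\Omega(1/\eps)$, and so $q=\Omega(\eps^{-3/2})$.
\end{proof}

\begin{thebibliography}{MMMO17}\small
\bibitem[AK07]{AK07} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to
semidefinite programs. STOC, 2007.
\bibitem[ALO16]{ALO16} Z.~Allen-Zhu, Y.~T.~Lee, and L.~Orecchia. Using optimization to obtain
a width-independent, parallel, simpler, and faster positive SDP solver. SODA, 2016.
\bibitem[AO15]{AO15} Z.~Allen-Zhu and L.~Orecchia. Nearly-linear time positive LP solver with
faster convergence rate. STOC, 2015.
\bibitem[BHSW20]{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient
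complexity of linear regression. COLT, 2020.
\bibitem[CDST19]{CDST19} Y.~Carmon, J.~Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for
matrix multiplicative weights. COLT, 2019.
\bibitem[Cut19]{Cut19} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML,
2019.
\bibitem[DK26]{DK26} J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle complexity of
packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem[EYY12]{EYY12} L.~Erd\H{o}s, H.-T.~Yau, and J.~Yin. Rigidity of eigenvalues of
generalized Wigner matrices. \emph{Adv. Math.}, 2012.
\bibitem[GW95]{GW95} M.~Goemans and D.~Williamson. Improved approximation algorithms for
maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem[Haz08]{Haz08} E.~Hazan. Sparse approximate solutions to semidefinite programs. LATIN,
2008.
\bibitem[HH92]{HH92} U.~Haagerup and P.~de la Harpe. The numerical radius of a nilpotent
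operator on a Hilbert space. \emph{Proc. Amer. Math. Soc.}, 1992.
\bibitem[JLT20]{JLT20} A.~Jambulapati, J.~Li, and K.~Tian. Robust sub-Gaussian principal
component analysis and width-independent Schatten packing. NeurIPS, 2020.
\bibitem[JST19]{JST19} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tO(1/\eps)$
iteration parallel algorithm for optimal transport. arXiv:1906.00618, 2019.
\bibitem[JT23]{JT23} A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex
games and spectrahedral generalizations. arXiv:2303.15627, 2023.
\bibitem[KL96]{KL96} P.~Klein and H.-I.~Lu. Efficient approximation algorithms for
semidefinite programs arising from MAX CUT and COLORING. STOC, 1996.
\bibitem[Lin23]{Lin23} M.~Lindsey. Fast randomized entropically regularized semidefinite
programming. arXiv:2303.12133, 2023.
\bibitem[LP20]{LP20} Y.~T.~Lee and S.~Padmanabhan. An $\tO(m/\eps^{3.5})$-cost algorithm for
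semidefinite programs with diagonal constraints. COLT, 2020.
\bibitem[LT76]{LT76} E.~Lieb and W.~Thirring. Inequalities for the moments of the eigenvalues
of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies
in Mathematical Physics}, 1976.
\bibitem[MMMO17]{MMMO17} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~Oliveira. Solving SDPs
for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
\bibitem[MS16]{MS16} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs
and their application to community detection. STOC, 2016.
\bibitem[Nes11]{Nes11} Y.~Nesterov. Barrier subgradient method. \emph{Math. Program.}, 2011.
\bibitem[NS15]{NS15} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for
nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 2015.
\bibitem[PGS23]{PGS23} C.~B.~Pham, W.~Griggs, and J.~Saunderson. A scalable Frank--Wolfe-based
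algorithm for the Max-Cut SDP. ICML, 2023.
\bibitem[PTZ16]{PTZ16} R.~Peng, K.~Tangwongsan, and P.~Zhang. Faster and simpler
width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135,
2016.
\bibitem[SER18]{SER18} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower
bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem[SV14]{SV14} S.~Sachdeva and N.~Vishnoi. Faster algorithms via approximation theory.
\emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem[Zha22]{Zha22} R.~Zhao. The generalized multiplicative gradient method and its
convergence rate analysis. Preprint, 2022.
\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:main}}\label{app:main}

By the definition of $\psi$, every $w>0$ and $Z\succeq0$ satisfy
$\sum_i\pi_i\psi(w_i)\ge U(\cA Z)-\ip{M(w)}{Z}$. Taking the supremum over $Z$ gives the weak
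duality bound
\begin{equation}\label{eq:weak}
\sum_i\pi_i\psi(w_i)\ge\Phi(\|M(w)\|).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\lambda=\|M(v)\|$. By \eqref{eq:weak} and the convexity of $\Phi$,
\[
F(v)-\Phi(1)\ge\lambda^p/p-\kappa(\lambda-1).
\]
If $\lambda\le1+\eps/2$, the right side is at least $-\eps\kappa$. Otherwise
$\lambda^{p-1}\ge e^{\Lambda/3}$, and by \eqref{eq:params} the right side is at least
$\lambda(e^{\Lambda/3}/p-N)\ge1/\delta$. On the primal side, \eqref{eq:slope} gives
\[
U(a)-(1-2\eps)\tr Z\le\Phi(1-2\eps)\le\Phi(1)+8\eps\kappa.
\]
Together these prove every claim except the bound on $S(a)$.

For that bound, let $\theta=1+1/(4\alpha)$. We have $U(\theta a)=U(a)+u(\theta)S(a)$ and
$u(\theta)\ge(\theta-1)\theta^{-\alpha}\ge1/(8\alpha)$. Also $(1-2\eps)/\theta\ge1/2$. Testing
the definition of $\Phi$ on $\theta Z$ and using \eqref{eq:slope},
\[
U(a)+\frac{S(a)}{8\alpha}-(1-2\eps)\tr Z\le\Phi\Big(\frac{1-2\eps}\theta\Big)
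\le\Phi(1)+8\eps\kappa+\frac\kappa\alpha.
\]
With $F(v)\ge\Phi(1)-\eps\kappa$, this gives $\Psi\ge S(a)/(8\alpha)-\kappa/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Fix a coordinate and omit its index. Let $\ell=w^{-1/\alpha}$ and
$\theta=(1+\alpha)^{-1/\alpha}\in[1/e,1]$. The claim $wa^\alpha\ge1/(1+\alpha)$ says that
$a\ge\theta\ell$. It holds at the first call, where $w=a^{-\alpha}$.

Suppose it holds at some call, and let $a',v'$ be the values at the end of that iteration. If
the coordinate is not overloaded, then $v'=w$ and $a'\ge(1-\tau)\theta\ell$. If it is, then
$v'=2^{-1/p}w$ and
\[
a'\ge(1-\tau)\theta\ell+\tau\Lambda\ell\ge(1+\tau\Lambda)(1-\tau)\theta\ell,
\qquad(1+\tau\Lambda)^\alpha\ge e^{\alpha\tau\Lambda/2}=e^{1/p}\ge2^{1/p}.
\]
In both cases $v'a'^\alpha\ge(1-\tau)^\alpha/(1+\alpha)$. By Bernoulli's inequality, the next
query point $w'$ satisfies
\[
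w'a'^\alpha=(1-\tau)v'a'^\alpha+\tau\ge\frac{(1-\tau)^{1+\alpha}}{1+\alpha}+\tau
\ge\frac1{1+\alpha}.
\]
This completes the induction, and gives $\ell\le3a$. Finally,
$w\le(1-\tau)v+\tau(1+\alpha)w$ implies $w\le(1+2\alpha\tau)v\le(1+\eps/4)v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $M=M(w)$. Stack the blocks $(\pi_iw_iA_i)^{1/2}$ vertically into a matrix $W$, so that
$M=W^\top W$. Let $\Theta$ be block diagonal with blocks $(v_i'/w_i)I$. Then
$M(v')=W^\top\Theta W$ has the same nonzero eigenvalues as $\Theta^{1/2}WW^\top\Theta^{1/2}$.
By Fact~\ref{fact:lt},
\[
\tr M(v')^p\le\tr(\Theta^pWM^{p-1}W^\top)=\sum_i\Big(\frac{v_i'}{w_i}\Big)^p\pi_iw_ig_i
=\tr M^p-\frac12\sum_{i\in J}\pi_iw_ig_i.
\]
For $i\in J$, the convexity of $\psi$ and \eqref{eq:psi} give
\[
\psi(v_i')-\psi(w_i)\le(w_i-v_i')(v_i')^{-1/\alpha}
\le\frac{2^{2/p}\log2}{p}\,w_i^{1-1/\alpha}\le\frac1p\,w_i^{1-1/\alpha}.
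\]
Substituting both bounds into the definition of $F$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Primes denote values at the end of the iteration. Write
\[
z=a^{-\alpha},\qquad\ell=w^{-1/\alpha},\qquad M=M(w),\qquad g=\cA(M^{p-1}),\qquad
\bar g=\E\hat g.
\]
Lemmas~\ref{lem:gap} and~\ref{lem:track} give $\|M\|\le1+\eps$, $z\le3\alpha w$ and
$\ell\le3a$. In particular \eqref{eq:sample} applies, so
\begin{equation}\label{eq:bias}
\sum_i\pi_iw_i|\bar g_i-g_i|\le\delta\tr M\le2d\delta,\qquad
\E\|\zeta\|^2\le\tr M^{p-1}+d\delta.
\end{equation}
By \eqref{eq:params}, $d\delta\le\tau\eps\kappa$.

\emph{Dual averaging.} The function $h(x)=\frac1p\tr M(x)^p$ is convex on $x\ge0$. Its partial
derivatives at $w$ are $\pi_ig_i$, and $\sum_i\pi_iw_ig_i=\tr M^p$. Since
$(1-\tau)(w-v)=\tau(z-w)$, convexity gives $(1-\tau)(h(w)-h(v))\le\tau\sum_i\pi_ig_i(z_i-w_i)$.
Combining this with the convexity of $\psi$,
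\begin{equation}\label{eq:dual}
F(w)\le(1-\tau)F(v)+\tau\sum_i\pi_i\big(\psi(z_i)+z_ig_i\big)-\tau\Big(1-\frac1p\Big)\tr M^p.
\end{equation}

\emph{Primal averaging.} Let $\phi(s)=s-u(1+s)$ and
$e_i=a_i^r\,\phi(\tau(\hat g_i/a_i-1))$. The identity $u(xt)=u(x)+x^ru(t)$ and \eqref{eq:psi}
give
\begin{equation}\label{eq:primal}
U(a')=(1-\tau)U(a)+\tau\sum_i\pi_i\big(\psi(z_i)+z_i\hat g_i\big)-\sum_i\pi_ie_i.
\end{equation}
We have $\phi(0)=\phi'(0)=0$, and $\phi''(s)=\alpha(1+s)^{-1-\alpha}\le2\alpha$ for
$s\ge-\tau$. So $\phi(s)\le\alpha s^2$ for $s\ge-\tau$. Also $\phi(s)\le s$ for $s\ge0$.

\emph{Trace.} For $x\ge0$ we have $x^{p-1}\le x^p/(1-\eps)+(1-\eps)^{p-1}$, and the last term
is at most $\delta$. Since $(1-2\eps)/(1-\eps)\le1-1/p$, \eqref{eq:bias} gives
\begin{equation}\label{eq:trace}
(1-2\eps)\E\|\zeta\|^2\le\Big(1-\frac1p\Big)\tr M^p+2d\delta.
\end{equation}

Now combine \eqref{eq:dual}, \eqref{eq:primal}, \eqref{eq:trace} and Lemma~\ref{lem:scale},
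and use \eqref{eq:bias} to replace $g$ by $\bar g$. The first-order terms cancel, leaving
\begin{equation}\label{eq:sum}
\E\Psi'\le(1-\tau)\Psi+O(\tau\eps\kappa)+\sum_i\pi_i\Delta_i,\qquad
\Delta_i=\E e_i-\frac{\Pr[i\in J]}p\,w_i\Big(\frac{\bar g_i}2-\ell_i\Big).
\end{equation}
We bound $\Delta_i$ in two cases, using $\alpha\tau\Lambda^2=2\Lambda/p\le2\eps$.

\emph{Case 1: $\bar g_i>2\Lambda\ell_i$.} Apply $\phi(s)\le\alpha\tau^2$ for $s<0$ and
$\phi(s)\le s$ for $s\ge0$. This gives
\[
\E e_i\le\alpha\tau^2a_i^r+\tau z_i\bar g_i\le\alpha\tau^2a_i^r+\frac{6w_i\bar g_i}{p\Lambda}.
\]
By Fact~\ref{fact:gauss}, $\Pr[i\in J]\ge1/12$. Also $\bar g_i/2-\ell_i\ge\bar g_i/4$. So the
subtracted term in $\Delta_i$ is at least $w_i\bar g_i/(48p)$. As $\Lambda\ge288$, we get
$\Delta_i\le\alpha\tau^2a_i^r=O(\tau\eps)a_i^r$.

\emph{Case 2: $\bar g_i\le2\Lambda\ell_i$.} Then $\bar g_i\le6\Lambda a_i$, and
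Fact~\ref{fact:gauss} gives
\[
\E e_i\le\alpha\tau^2a_i^r\big(1+3(\bar g_i/a_i)^2\big)=O(\tau\eps)a_i^r.
\]
If $\bar g_i\ge2\ell_i$, the subtracted term is nonnegative. Otherwise
$\Pr[i\in J]\le\sqrt2e^{-\Lambda/8}\le\tau\eps$, by Fact~\ref{fact:gauss} and
\eqref{eq:params}. As $w_i\ell_i=\ell_i^r$, in either event
$\Delta_i\le O(\tau\eps)(a_i^r+\ell_i^r)$.

It remains to bound $S(\ell)$. If $r\ge0$, then $S(\ell)\le2S(a)$ because $\ell\le3a$. If
$r<0$, then \eqref{eq:psi}, \eqref{eq:weak} and $\|M\|\le2$ give
\[
\alpha S(\ell)=1+r\sum_i\pi_i\psi(w_i)\le1+r\Phi(2)=2^{-r/\alpha}\alpha\kappa\le2\alpha\kappa.
\]
So by Lemma~\ref{lem:gap},
$\sum_i\pi_i\Delta_i\le O(\tau\eps)(S(a)+\kappa)\le O(\tau\eps)(\alpha\Psi+\kappa)$. Since
$\alpha\eps$ is at most a small constant, \eqref{eq:sum} proves the lemma.
\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
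Let $k=\lceil1/\eps\rceil$. By eigenvalue rigidity \cite{EYY12}, with probability $1-o(1)$
every eigenvalue of $G$ is within $n^{-1/2}$ of the corresponding quantile of the semicircle
law on $[-2,2]$. For $n\ge\eps^{-c}$, this gives $\|G\|\le2+\eps$, and the top $k$ eigenvalues
are at least $2-\eps$.

Let $R$ have the top $k$ unit eigenvectors, divided by $\sqrt k$, as its columns. Their span
is uniformly distributed. So for each row $R_i$, the variable $k\|R_i\|^2$ has the
$\mathrm{Beta}(k/2,(n-k)/2)$ distribution, and $n\|R_i\|^2$ has mean $1$ and variance at most
$2/k$. Let $R'$ be $R$ with its rows scaled to length $n^{-1/2}$. Since
$(\sqrt x-1)^2\le(x-1)^2$, we have $\E\|R-R'\|_F^2\le2\eps$. So $\|R-R'\|_F^2=O(\eps)$ with
probability at least $0.999$.

The matrix $W=(2+\eps)I-G$ satisfies $0\preceq W\preceq5I$ and $\ip{W}{RR^\top}\le2\eps$.
Hence
\[
\ip{W}{R'R'^\top}\le2\ip{W}{RR^\top}+10\|R-R'\|_F^2=O(\eps).
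\]
Take $X^*=nR'R'^\top$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reveal}]
Condition on the algorithm's random choices. Let $x_1,\dots,x_q$ be the queries, and let $P_t$
project onto the orthogonal complement of $x_1,\dots,x_t$. The components of $Gx_t$ along
earlier queries are already known, by symmetry. So the new information in the $t$th answer is
\[
\beta_t=x_t^\top Gx_t\qquad\text{and}\qquad h_t=P_tGx_t.
\]
Let $G'$ be an independent copy of $G$. We claim that, given the first $t$ answers, $P_tGP_t$
is distributed as $P_tG'P_t$. This is trivial for $t=0$. Suppose it holds for $t-1$, and
condition on the first $t-1$ answers, which determine $x_t$. By rotational invariance,
$\beta_t$, $h_t$ and $P_tGP_t$ are independent, with the laws $\cN(0,2/n)$, $\cN(0,P_t/n)$ and
that of $P_tG'P_t$. This proves the claim.

Let $H$ have columns $h_t$. Let the $t$th column of $\Gamma$ be $h_t$ plus a fresh
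$\cN(0,(I-P_t)/n)$ vector. Given the past, this column is $\cN(0,I/n)$, so the entries of
$\Gamma$ are independent. Since $x_s^\top h_t=0$ for $s\le t$, the matrix $Q^\top H$ is
strictly triangular. Hence $K=HQ^\top$ is nilpotent. Expanding
$P_{t-1}GP_{t-1}-P_tGP_t$ and summing over $t$ gives
\[
G=K+K^\top+\sum_t\beta_tx_tx_t^\top+P_qGP_q.
\]
Given all the answers, $X$ is fixed and $\|X/n\|_F\le1$. So $\ip{P_qGP_q}{X/n}$ is a centered
Gaussian of variance at most $2/n$. In addition,
\[
\E\sum_t\beta_t^2=\frac{2q}n,\qquad\E\|H-\Gamma\|_F^2\le\frac{q^2}n,\qquad
\E\|\Gamma^\top\Gamma-I\|_F^2\le\frac{2q^2}n.
\]
As $q\le\eps^{-2}$ and $n\ge\eps^{-c}$, Markov's inequality gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nil}]
The ranges of $K_0$ and $K_0^\top$ span a subspace of dimension $q'\le2q$ that is invariant
under both. On its orthogonal complement $I-K_0$ is the identity, so we restrict to this
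subspace. Let $W=(I-K_0)^{-1}$. Then
\[
W+W^\top-I=W(I-K_0K_0^\top)W^\top\succeq\sqrt\eps\,WW^\top.
\]
Since $K_0$ is nilpotent, every eigenvalue of $W$ is $1$. So the left side has trace $q'$, and
$\|W\|_F^2\le2q/\sqrt\eps$. Each singular value of $I-K_0$ that is at most $s$ contributes at
least $s^{-2}$ to $\|W\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Write $Y=\gamma^\top\Sigma\gamma-1\ge-1$. Using $1/x\ge(24-x)/144$ for $x>0$,
\[
(\sqrt{1+Y}-1)^2=\frac{Y^2}{(1+\sqrt{1+Y})^2}\ge\frac{Y^2}{4+2Y}\ge\frac{10Y^2-Y^3}{72}.
\]
Let $\gamma\sim\cN(0,I_q)$ and $\nu=\tr\Sigma-1\le0$. Then
\[
\E Y^2=\nu^2+2\|\Sigma\|_F^2,\qquad
\E Y^3=\nu^3+6\nu\|\Sigma\|_F^2+8\tr\Sigma^3\le8\|\Sigma\|_F^2.
\]
So $(10Y^2-Y^3)/72$ has expectation at least $\|\Sigma\|_F^2/6$.

This expression is a polynomial of degree at most $6$ in $\gamma$. The absolute values of its
coefficients sum to $O(q^3)$, because $\sum_{jk}|\Sigma_{jk}|\le q$. There are $O(q^6)$
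monomials of degree at most $6$, each of variance $O(1)$. By Chebyshev's inequality and a union
bound, with probability at least $0.99$ all their averages over $\gamma_1,\dots,\gamma_n$ are
within $O(q^3/\sqrt n)$ of their expectations. On this event, simultaneously for all $\Sigma$,
the average of the polynomial is within $O(q^6/\sqrt n)\le\eps$ of its expectation.
\end{proof}

\end{document}
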